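# Product Form without a Stability Condition in Random Neural Networks, with Sharp Rates of Convergence

Claude

*Autonomous unpublished manuscript*

We consider finite random neural networks with positive and negative signals, together with their extensions by triggers, batch inhibition and chains of signals. We assume that every neuron can be excited, directly or indirectly, from the outside, and that chains of signals have finite mean length. We show that, for any feedback and any input level, the signal flow equations have exactly one solution, and that from every initial state the network converges to the corresponding product form, with the saturated potentials at infinity. If chain lengths have an exponential moment, convergence is exponentially fast unless some neuron is exactly at the saturation threshold. In that case the rate is $t^{-1/2}$, and it cannot be improved. For networks started at rest, with leakage rates bounded below and excitation rates bounded above, the observed firing frequencies have mean square error $O(t^{-1}\log t)$ per neuron, independently of the size of the network.

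## 1 Introduction

Take $n$ neurons whose potentials form a vector $k(t)\in\mathbb N^n$, where $\mathbb N=\{0,1,\dots\}$. The potentials change through instantaneous events that we call *cascades*. A cascade
$$w=(j_1,\dots,j_s;\ell)$$
consists of a list of $s=|w|\ge0$ neurons, with repetitions allowed, and a target $\ell\in\{0,1,\dots,n\}$. When $w$ occurs, it removes one unit of potential from $j_1$, then one from $j_2$, and so on. It stops as soon as it finds a zero potential, and the units already removed are lost. If all $s$ removals succeed, one unit is added to neuron $\ell$. The target $\ell=0$ means that nothing is added.

Cascades occur according to independent Poisson processes of rates $a(w)\ge0$. We always assume that
$$\sum_w a(w)(1+|w|)<\infty. \tag{1.1}$$

The random neural network of Gelenbe (1989) uses four kinds of cascade. In the notation of that paper they are:

| Event | Cascade | Rate |
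|---|---|---|
| external excitation of $i$ | $(\,;i)$ | $\Lambda(i)$ |
| external inhibition of $i$, or loss of a signal | $(i;0)$ | $\lambda(i)+r(i)d(i)$ |
| $i$ fires and excites $j$ | $(i;j)$ | $r(i)p^+(i,j)$ |
| $i$ fires and inhibits $j$ | $(i,j;0)$ | $r(i)p^-(i,j)$ |

We call this the *basic model*. Longer cascades give the extensions listed in Section 3.

A network is *accessible* if its neurons can be numbered so that each neuron $\ell$ is the target of a cascade of positive rate whose list contains only neurons preceding $\ell$. In the basic model, this says that every neuron is reached from an external positive input along excitatory connections. The assumption loses nothing for a network started at rest. Neurons that cannot be reached in this sense stay at zero and can be deleted, each cascade being cut short, with target $0$, just before the first of them in its list.

Theorem 1 of Gelenbe (1989) gives a product form for the basic model, *provided* that the flow equations have a solution with no saturated neuron. An extension to saturated neurons is stated there without proof, again assuming that a solution exists. Existence and uniqueness of the solution are proved there for feedforward networks. Gelenbe (1990) studied stability in the presence of feedback. Gelenbe and Schassberger (1992) proved existence by Brouwer's theorem, for unstable networks as well, and gave stability criteria. The stationary product form has since been extended to many kinds of signal. In particular, cascade networks belong to the string-transition networks of Serfozo and Yang (1998), so their product form in the stable case is known.

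For saturated networks, the closest result is the theorem of Goodman and Massey (1984) on Jackson networks, which have positive signals only. The stable nodes converge to a product of geometric laws and the other nodes tend to infinity. That proof uses monotonicity, which inhibition destroys. Popov (2026) recently decided recurrence for Jackson networks with critically loaded nodes and no overloaded node, using an infinite invariant product measure and a sector condition.

We remove the solvability and stability hypotheses from Gelenbe's theorem, for all accessible cascade networks satisfying (1.1). This also extends the Goodman–Massey theorem to nonmonotone networks. Under an exponential moment condition we then find the order of convergence. To our knowledge, the uniqueness and convergence statements at this level of generality are new, as are the rates in the saturated case.

The key observation is that *any* solution of the saturated flow equations defines a subinvariant product measure with a coercive Dirichlet form. This forces the network to converge to that solution, and uniqueness follows.

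## 2 The Main Properties of the Model

Let $e_1,\dots,e_n$ be the unit vectors and $e_0=0$. For $\alpha\in\mathbb N^n$ write $z^\alpha=\prod_j z_j^{\alpha_j}$, with $0^0=1$, and $|\alpha|=\sum_j\alpha_j$. Inequalities between vectors are coordinatewise. For a cascade $w=(j_1,\dots,j_s;\ell)$ put $w_h=e_{j_1}+\dots+e_{j_h}$, with $w_0=0$, and $\bar w=w_s$.

The net flow into neuron $j$ is the function on $[0,1]^n$ given by
$$B_j(z)=\sum_w a(w)\Big[\mathbf 1[\ell=j]\,z^{\bar w}-\sum_{h:\,j_h=j}z^{w_h}\Big]=\sum_\alpha B_{j\alpha}z^\alpha. \tag{2.1}$$
By (1.1), $\sum_\alpha|B_{j\alpha}|<\infty$. The *flow equations* are
$$q\in[0,1]^n,\qquad B_j(q)\ge0,\qquad (1-q_j)B_j(q)=0\qquad(1\le j\le n). \tag{2.2}$$

In the basic model, $B_j(q)=\lambda^+(j)-q_j[r(j)+\lambda^-(j)]$, where
$$\lambda^+(j)=\Lambda(j)+\sum_iq_ir(i)p^+(i,j),\qquad \lambda^-(j)=\lambda(j)+\sum_iq_ir(i)p^-(i,j).$$
Thus (2.2) becomes $q_j=\min\{1,\lambda^+(j)/[r(j)+\lambda^-(j)]\}$.

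**Theorem 1.** *For an accessible network satisfying (1.1), the flow equations have exactly one solution $q$, and every $q_j$ is positive. For every initial state $x$ and every $\alpha\in\mathbb N^n$,*
$$\lim_{t\to\infty}P_x[k(t)\ge\alpha]=\prod_{j=1}^nq_j^{\alpha_j}. \tag{2.3}$$
*Moreover, with $v_j=B_j(q)$, almost surely*
$$\frac1t\int_0^t\mathbf 1[k(u)\ge\alpha]\,du\to q^\alpha,\qquad \frac{k_j(t)}t\to v_j. \tag{2.4}$$

The proof is in Appendix A. Let $NS=\{j:q_j<1\}$ be the set of nonsaturated neurons, and define
$$\pi(k_{NS})=\prod_{j\in NS}(1-q_j)q_j^{k_j}.$$

**Corollary 1.1.** *Under the same assumptions, the law of $k_{NS}(t)$ converges to $\pi$, and every other potential tends to infinity in probability. A stationary distribution exists if and only if all $q_j<1$, and it is then $\pi$.*

*Proof.* The first assertion follows from (2.3) by inclusion–exclusion. If $\mu$ is stationary, dominated convergence gives $\mu[k\ge\alpha]=q^\alpha$ for all $\alpha$. This forces all $q_j<1$ and $\mu=\pi$. The converse is contained in Lemma 1 of Appendix A. QED

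**2.1 The Rate of Convergence with Saturated Neurons.** A saturated neuron is *overloaded* if $v_j>0$ and *critical* if $v_j=0$. Let $\Delta(t)$ be the total variation distance between the law of $k_{NS}(t)$ and $\pi$, and put
$$\varepsilon_\alpha(t)=P_x[k(t)\ge\alpha]-q^\alpha.$$

**Theorem 2.** *Suppose that the network is accessible and that*
$$\sum_wa(w)e^{\theta|w|}<\infty\quad\text{for some }\theta>0. \tag{2.5}$$
*There are constants $C,\gamma>0$, depending on the network and on $x$, with the following properties.*

*(a) If no neuron is critical, then $\Delta(t)\le Ce^{-\gamma t}$, and $\varepsilon_\alpha(t)=O(e^{-\gamma t})$ for each $\alpha$.*

*(b) If some neuron is critical, then for all $t\ge1$ and all $\alpha$,*
$$\Delta(t)\le \frac C{\sqrt t},\qquad |\varepsilon_\alpha(t)|\le\frac{C|\alpha|}{\sqrt t}. \tag{2.6}$$
*Furthermore, there is a fixed $\alpha$ for which $\limsup_{t\to\infty}\sqrt t\,|\varepsilon_\alpha(t)|>0$.*

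The proof is in Appendix B. Condition (2.5) is automatic in the basic model. The exponent $1/2$ is optimal in (2.3) for every network covered by part (b), whatever the number of critical neurons.

**2.2 Bounds That Do Not Depend on the Size of the Network.** In computation one reads the output of a neuron from its firing frequency
$$\hat q_j(t)=\frac1t\int_0^t\mathbf 1[k_j(u)>0]\,du.$$
Let $A_j$ be the total rate of the cascades with target $j$, and put
$$\kappa_j=\tfrac12\big[a(\,;j)+q_j\,a(j;0)\big]. \tag{2.7}$$

**Theorem 3.** *Suppose that the network is accessible, that (1.1) holds, and that every $\kappa_j$ is positive. If $k(0)=0$, then for all $t>0$,*
$$\sum_j\frac{\kappa_j}{q_j}\,E\big[(\hat q_j(t)-q_j)^2\big]\le\frac8t\sum_j\log(2+2A_jt). \tag{2.8}$$
*If in addition all $q_j<1$, then from any initial state $x$,*
$$\Delta(t)\le\frac{e^{-\gamma t}}{2\sqrt{\pi(x)}},\qquad \gamma=\min_j\frac{\kappa_j(1-\sqrt{q_j})^2}{q_j}. \tag{2.9}$$

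The proof is in Appendix C. In the basic model, suppose that $r(j)d(j)\ge\delta>0$ and $A_j\le A$ for all $j$. Then (2.8) gives
$$\frac1n\sum_jE\big[(\hat q_j(t)-q_j)^2\big]\le\frac{16\log(2+2At)}{\delta t}.$$
This bound depends neither on $n$ nor on how close the neurons are to saturation. For stable Jackson networks, spectral gap estimates related to (2.9) were obtained by Lorek and Szekli (2015) and by Mao and Xia (2015).

## 3 Relation to Networks with Other Kinds of Signal

The following mechanisms, in their single-class versions with constant rates, are cascades.

- A signal from $i$ that triggers a move from $j$ to $\ell$ (Gelenbe 1993a) is $(i,j;\ell)$. So is a synchronized firing of $i$ and $j$ toward $\ell$ (Gelenbe and Timotheou 2008).
- A signal from $i$ that removes a batch from $j$ (Gelenbe 1993b) is $(i,j,\dots,j;0)$. Condition (1.1) requires a finite mean batch size.
- A signal that passes instantaneously from node to node, removing a unit at each (Chao and Pinedo 1993), gives cascades of unbounded length. Under transient Markov routing they satisfy (2.5).

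In such networks one extra unit of potential can alter several other units at once. Two copies driven by the same cascades may therefore move apart.

**3.1 An Example: A Ring with Strong Inhibition.** Place $n\ge2$ neurons on a ring. Each receives external excitation at rate $\Lambda>0$ and fires at rate $1$. Each firing removes up to $b\ge1$ units from the next neuron. Then
$$B_j(q)=\Lambda-q_j-q_{j-1}(q_j+q_j^2+\dots+q_j^b).$$

For large $b$ one might expect alternate neurons to saturate and suppress their successors, or a growing wave to circulate on an odd ring. Theorem 1 excludes both, since the symmetric solution must be the only one. There are three cases.

- If $\Lambda<b+1$, all $q_j$ equal the root in $(0,1)$ of $z+z^2+\dots+z^{b+1}=\Lambda$. The product form is reached exponentially fast.
- If $\Lambda=b+1$, all neurons are critical, and $P_x[k_j(t)=0]=O(t^{-1/2})$.
- If $\Lambda>b+1$, every potential grows at speed $\Lambda-b-1$.

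In all three cases $\kappa_j=\Lambda/2$, $A_j=\Lambda$ and $q_j\le\Lambda$. By (2.8) and symmetry, each neuron of a ring started at rest satisfies
$$E[(\hat q_j(t)-q_j)^2]\le 16\,t^{-1}\log(2+2\Lambda t),$$
for every $n$ and $b$.

## 4 Conclusions

In an accessible network whose cascades have finite mean length, the flow equations determine the limiting law and the growth rates of the potentials, whether or not the network is stable. When cascade lengths have an exponential moment, the convergence in (2.3) is exponential exactly when there is no critical neuron. We have not treated multiple signal classes, state-dependent rates, or cascades that add more than one unit. Nor do we claim that the constants of Theorem 2 are uniform as a neuron approaches the saturation threshold.

## Appendix A Proof of Theorem 1

Throughout the appendices, $C$ and $c$ denote positive constants that may change from line to line. Put $R=\sum_wa(w)$.

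**A.1 Existence and Positivity.** The function $B$ is continuous on $[0,1]^n$. By Brouwer's theorem, used as in Gelenbe and Schassberger (1992), the map
$$z\mapsto\big(\max\{0,\min\{1,z_j+B_j(z)\}\}\big)_j$$
has a fixed point.

Let $q$ be either such a fixed point or a solution of (2.2). Suppose that $\ell$ is the first neuron, in the order given by accessibility, with $q_\ell=0$. Every negative term of $B_\ell(q)$ contains the factor $q_\ell$ and vanishes, while accessibility supplies a positive term. Thus $B_\ell(q)>0$, a contradiction in either case.

Hence all $q_j>0$. A fixed point with positive coordinates solves (2.2). From now on, $q$ denotes an *arbitrary* solution of (2.2), and $v_j=B_j(q)$.

**A.2 A Subinvariant Measure.** Put $m(k)=q^k$. This measure is infinite if some $q_j=1$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(m)$, and $\|\cdot\|_1$ for the norm of $L^1(m)$. Define
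$$T^\alpha f(k)=f(k+\alpha),\qquad U^\alpha f(k)=\mathbf 1[k\ge\alpha]f(k-\alpha).$$
Put $T_j=T^{e_j}$, $U_j=U^{e_j}$, $\nabla_j=T_j-I$, $\nabla_0=0$, and $\|\nabla f\|^2=\sum_j\|\nabla_jf\|^2$.

On $L^2(m)$ we have $\|U^\alpha\|=q^{\alpha/2}$, $\|T^\alpha\|\le q^{-\alpha/2}$ and $T_j^*=U_j/q_j$. On $L^1(m)$ the corresponding norms are at most $q^\alpha$ and $q^{-\alpha}$. Telescoping $T^\alpha-I$ into unit steps gives
$$q^{\alpha/2}\|(T^\alpha-I)f\|\le\sum_j\alpha_j\sqrt{q_j}\,\|\nabla_jf\|,\qquad q^{\alpha}\|(T^\alpha-I)f\|_1\le\sum_j\alpha_j\|\nabla_jf\|_1. \tag{A.1}$$

Step $h$ of a cascade $w$ succeeds exactly when the state before the cascade satisfies $k\ge w_h$. The cascade therefore changes $f$ by $U^{\bar w}\nabla_\ell f-\sum_hU^{w_h}\nabla_{j_h}f$. Summing over $w$, the generator is
$$L=\sum_jB_j(U)\nabla_j. \tag{A.2}$$
By (1.1) it is bounded on $L^1(m)$ and on $L^2(m)$. Let $P_t=e^{tL}$. The kernel $K=I+L/R$ is stochastic, and
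$$P_t=\sum_{i\ge0}e^{-Rt}\frac{(Rt)^i}{i!}K^i. \tag{A.3}$$

**Lemma 1.** *We have $mP_t\le m$, with equality if all $v_j=0$. There are constants $\kappa_j>0$ such that, for all real $f\in L^2(m)$,*
$$-\langle f,Lf\rangle\ge\sum_j\kappa_j\|\nabla_jf\|^2. \tag{A.4}$$
*The values (2.7) may be used whenever they are all positive.*

*Proof.* For $f\in L^1(m)$, a change of summation variable gives $\sum_kmU^\alpha f=q^\alpha\sum_kmf$. Hence
$$\sum_kmLf=\sum_jB_j(q)\sum_km\nabla_jf=\sum_jv_j\sum_km(k)f(k)\Big(\frac{\mathbf 1[k_j>0]}{q_j}-1\Big).$$
Since $v_j\ne0$ only if $q_j=1$, this says that
$$\sum_kmLf=-\sum_kmVf,\qquad V(k)=\sum_jv_j\mathbf 1[k_j=0]\ge0. \tag{A.5}$$
Thus $mK\le m$, with equality if $V=0$. The first assertion follows from (A.3).

Let $Q(k,y)$ denote the jump rates. Then $L(f^2)-2fLf=\sum_yQ(k,y)[f(y)-f(k)]^2$. Sum this against $m$, apply (A.5) to $f^2$, and retain only the jumps made by cascades in which all removals succeed. We obtain
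$$-\langle f,Lf\rangle\ge\frac12\sum_wa(w)\,q^{\bar w}\,\|(T^{e_\ell}-T^{\bar w})f\|^2. \tag{A.6}$$
The terms $(\,;j)$ and $(j;0)$ give (A.4) with the values (2.7).

In general, take for each $\ell$ the cascade $w$ supplied by accessibility. Then
$$\|\nabla_\ell f\|\le\|(T^{e_\ell}-T^{\bar w})f\|+\|(T^{\bar w}-I)f\|.$$
The first term is controlled by (A.6). By (A.1), the second is controlled by the gradients at earlier neurons. Induction gives $\|\nabla_\ell f\|^2\le-C\langle f,Lf\rangle$ for every $\ell$, and (A.4) follows. QED

**A.3 Concentration of Time Averages.** The next lemma adapts the Feynman–Kac bound for nonreversible processes (see Wu 2000) to the possibly infinite measure $m$. Put $\psi(k)=\prod_j(1+k_j)^{-1}$, so that $\|\psi\|^2\le(5/3)^n$.

**Lemma 2.** *Let $\varphi$ be a bounded function such that $|\langle f,\varphi f\rangle|\le2\|f\|\sum_j\beta_j\|\nabla_jf\|$ for all real $f\in L^2(m)$. Then, for $t,s\ge0$,*
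$$E_x\Big[e^{\int_t^{t+s}\varphi(k(u))du}\,\psi(k(t+s))\Big]\le\frac{(5/3)^{n/2}}{\sqrt{m(x)}}\exp\Big(s\sum_j\frac{\beta_j^2}{\kappa_j}\Big).$$

*Proof.* Put $\omega=\sum_j\beta_j^2/\kappa_j$. By (A.4), $\langle f,(L+\varphi)f\rangle\le\omega\|f\|^2$. Therefore $\|e^{s(L+\varphi)}\|\le e^{s\omega}$, and likewise $\|P_t\|\le1$. The expectation equals $(P_te^{s(L+\varphi)}\psi)(x)$ by the Feynman–Kac formula. Finally, $|f(x)|\le\|f\|/\sqrt{m(x)}$ for every $f$. QED

Let $\varphi_\alpha=\mathbf 1[k\ge\alpha]-q^\alpha$, with $\alpha\neq0$. Then $\langle f,\varphi_\alpha f\rangle=q^\alpha(\|T^\alpha f\|^2-\|f\|^2)$, so by (A.1),
$$|\langle f,\varphi_\alpha f\rangle|\le q^\alpha(q^{-\alpha/2}+1)\|f\|\,\|(T^\alpha-I)f\|\le2\|f\|\sum_j\alpha_j\sqrt{q_j}\,\|\nabla_jf\|. \tag{A.7}$$

Except with probability at most $e^{-Ru}$, no more than $3Ru$ cascades occur by time $u$. In that case
$$k_j(u)\le x_j+3Ru\quad\text{for all }j, \tag{A.8}$$
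and so $\psi(k(u))\ge c(1+u)^{-n}$.

Apply Lemma 2 to $\pm\theta\varphi_\alpha$ with $\theta=\epsilon/(2\sigma)$, where $\sigma=\sum_j\alpha_j^2q_j/\kappa_j$. Markov's inequality gives
$$P_x\Big[\Big|\frac1s\int_t^{t+s}\varphi_\alpha(k(u))\,du\Big|>\epsilon\Big]\le C(1+t+s)^ne^{-\epsilon^2s/(4\sigma)}+e^{-R(t+s)}, \tag{A.9}$$
where $C$ does not depend on $t$ or $s$.

**A.4 Convergence and Uniqueness.** Take $s=t^{1/4}$ in (A.9). Since $\varphi_\alpha$ is bounded, the average of $P_x[k(u)\ge\alpha]$ over $u\in[t,t+t^{1/4}]$ tends to $q^\alpha$.

Differentiating the Poisson weights in (A.3) shows that
$$\Big|\frac d{du}P_x[k(u)\ge\alpha]\Big|\le\frac{E|N-Ru|}u\le\sqrt{R/u},$$
where $N$ is Poisson with mean $Ru$. Thus $P_x[k(t)\ge\alpha]$ differs from the above average by at most $\sqrt R\,t^{-1/4}$. This proves (2.3).

In particular, $q_j=\lim_tP_x[k_j(t)>0]$. The right side does not depend on which solution was chosen, so the solution of (2.2) is unique.

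The first limit in (2.4) follows from (A.9) with $t=0$ and integer $s$, by the Borel–Cantelli lemma and the boundedness of $\varphi_\alpha$.

For the second, let $N_{w,h}(t)$ count the occurrences of $w$ up to time $t$ that find $k\ge w_h$. Then
$$k_j(t)-x_j=\sum_w\Big[\mathbf 1[\ell=j]N_{w,|w|}(t)-\sum_{h:\,j_h=j}N_{w,h}(t)\Big]. \tag{A.10}$$
Each $N_{w,h}(t)$ is a unit Poisson process evaluated at $a(w)\int_0^t\mathbf 1[k(u)\ge w_h]\,du\le a(w)t$. By (A.9) and the exponential maximal inequality for the Poisson process, $N_{w,h}(t)/t$ converges to $a(w)q^{w_h}$. The convergence is almost sure, and any fixed deviation has probability exponentially small in $t$.

The cascades outside a finite set $F$ contribute to (A.10) at most $\sum_{w\notin F}(1+|w|)N_{w,0}(t)$ in absolute value. This is a compound Poisson process, and by (1.1) its mean rate is arbitrarily small when $F$ is large. The strong law of large numbers now gives $k_j(t)/t\to v_j$. QED

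Under (2.5), Cramér's bound applies to this compound Poisson process. The same argument then gives, for each $\epsilon>0$,
$$P_x\big[|k_j(t)-v_jt|>\epsilon t\big]\le Ce^{-ct}. \tag{A.11}$$

## Appendix B Proof of Theorem 2

**B.1 Networks without Saturated Neurons.** Consider one geometric law with parameter $z<1$, and put $h=f-f(0)$. Then $h=U(h+\nabla h)$, so $\|h\|\le\sqrt z\,(\|h\|+\|\nabla h\|)$. Hence
$$\operatorname{Var}f\le\frac z{(1-\sqrt z)^2}\,E[(\nabla f)^2]. \tag{B.1}$$

Suppose that all $q_j<1$. Tensorizing (B.1) and using (A.4), we find that $-E_\pi[fLf]\ge\gamma\operatorname{Var}_\pi f$, with $\gamma=\min_j\kappa_j(1-\sqrt{q_j})^2/q_j$.

The density $g_t=P_t(x,\cdot)/\pi$ satisfies $\partial_tg_t=L^*g_t$. Therefore $\operatorname{Var}_\pi g_t\le e^{-2\gamma t}/\pi(x)$, and by the Cauchy–Schwarz inequality,
$$\Delta(t)\le\tfrac12\pi(x)^{-1/2}e^{-\gamma t}. \tag{B.2}$$

**B.2 Networks with Critical but No Overloaded Neurons.** The next proof uses the inequality and moment method of Nash (1958), and conjugation by weights in the manner of Davies (1987). The sector condition in Step 1 was proved for Jackson networks, by a different argument, by Popov (2026).

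**Lemma 3.** *Assume accessibility and (2.5). Suppose that all $v_j=0$ and that there are $\nu\ge1$ critical neurons. Put $g_t=P_t(x,\cdot)/m$. For each $\xi>0$ there are $C$ and $t_0$, independent of $x$, such that*
$$\sum_j\|\nabla_jg_t\|_1\le C/\sqrt t\qquad\text{whenever }t\ge t_0\text{ and }m(x)\ge t^{-\xi}.$$

*Proof.* No constant in this proof depends on $x$. We have $g_u=e^{uL^*}g_0$ and $\|g_u\|_1=1$.

*Step 1: a bound on the time derivative.* The operators $U_i$ commute, and $U_i-q_i=q_i\nabla_i^*$. Telescope each difference $U^\alpha-q^\alpha$ into $|\alpha|$ terms, each containing a factor $U_i-q_i$. Since $B_j(q)=0$, equation (A.2) becomes
$$L=-\sum_{i,j}\nabla_i^*M_{ij}\nabla_j,\qquad M_{ij}=\sum_\alpha M_{ij\alpha}U^\alpha. \tag{B.3}$$
By (2.5), $\sum_\alpha|M_{ij\alpha}|(1+|\alpha|)^p<\infty$ for every $p$.

For complex $f$, equations (A.4) and (B.3) give
$$|\langle Lf,f\rangle|\le C\|\nabla f\|^2\le -C\operatorname{Re}\langle Lf,f\rangle.$$
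Hence $\|e^{zL}\|\le1$ for $z$ in some sector around the positive real axis. Cauchy's formula yields
$$\|L^*e^{uL^*}\|=\|Le^{uL}\|\le C/u. \tag{B.4}$$

*Step 2: decay in $L^2(m)$.* Let $J\ge1$ be an integer. Partition $\mathbb N^n$ into cells by cutting each critical coordinate into intervals of $J$ points, leaving the other coordinates unrestricted. Each cell has $m$-measure at least $J^\nu$.

On a cell, the normalized measure is a product of uniform and geometric laws. By (B.1) and tensorization, its Poincaré constant is at most $CJ^2$. Summing over the cells gives
$$\|f\|^2\le CJ^2\|\nabla f\|^2+J^{-\nu}\|f\|_1^2.$$
Consequently $y(u)=\|g_u\|^2$ is nonincreasing and satisfies $y'\le-cJ^{-2}(y-J^{-\nu})$ for every $J$.

We have $y(0)=1/m(x)\le t^\xi$. The choice $J=1$ shows that $y\le2$ after a time $u_0\le C\log t$. After that time, the choice $J=\lceil(2/y)^{1/\nu}\rceil$ gives $y'\le-cy^{1+2/\nu}$. Thus
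$$y(u)\le t^\xi\quad(u\ge0),\qquad y(u)\le C(1+u-u_0)^{-\nu/2}\quad(u\ge u_0). \tag{B.5}$$
Choose $t_0$ so that $u_0\le t/4$ for $t\ge t_0$. Then (B.4) gives
$$\|L^*g_t\|\le Ct^{-1}\|g_{t/2}\|\le Ct^{-1-\nu/4}. \tag{B.6}$$

*Step 3: a weighted energy inequality.* Let $D(k)=\sum_{i\text{ critical}}|k_i-x_i|$. For $\tau\ge1$ and an integer $p\ge1$, put
$$\rho=(\tau+D)^p,\qquad\eta=(\tau+D)^{-1}.$$
Call an operator $E$ *small* if $\|Ef\|\le C\|\eta f\|$ for all $f$, with $C$ independent of $\tau$ and $x$.

If $k$ and $k'$ are at $\ell^1$ distance at most $s$, then
$$|\rho(k')/\rho(k)-1|\le p(1+s)^p\eta(k),\qquad \eta(k)\le(1+s)\eta(k').$$
Together with the summability of the $M_{ij\alpha}$, this shows that the operators
$$\rho^{-1}\nabla_j\rho-\nabla_j,\qquad\rho\nabla_j\rho^{-1}-\nabla_j,\qquad\rho^{-1}M_{ij}\rho-M_{ij},\qquad\eta\nabla_j$$
are small. In particular $\rho L^*\rho^{-1}$ is bounded. Hence $u\mapsto\rho g_u$ is a differentiable curve in $L^2(m)$, for every $p$.

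Let $f$ be real, with $\rho^2f\in L^2(m)$, and put $h=\rho f$. By (B.3),
$$-\langle\rho^2f,L^*f\rangle=\sum_{i,j}\big\langle(\rho^{-1}M_{ij}\rho)(\rho^{-1}\nabla_j\rho)h,\ (\rho\nabla_i\rho^{-1})h\big\rangle.$$
Replacing each conjugated operator by the unconjugated one turns the right side into $-\langle h,Lh\rangle$, with an error of at most $C\|\eta h\|(\|\nabla h\|+\|\eta h\|)$.

Now use (A.4), Young's inequality, and $\|\rho\nabla_jf\|\le\|\nabla_jh\|+C\|\eta h\|$. We obtain
$$c\sum_j\|\rho\nabla_jf\|^2\le-\langle\rho^2f,L^*f\rangle+C\|\eta\rho f\|^2. \tag{B.7}$$

*Step 4: moments.* Put $F_p(u)=\|(1+D)^pg_u\|^2$. By (B.7) with $\tau=1$, and Hölder's inequality,
$$F_p'\le CF_{p-1}\le CF_p^{1-1/p}y^{1/p}.$$
Also $F_p(0)=y(0)$. For $p\ge2\xi+\nu$, integration and (B.5) give
$$F_p(t)^{1/p}\le C(1+u_0)t^{\xi/p}+Ct^{1-\nu/(2p)}\le Ct^{1-\nu/(2p)}.$$
That is, $F_p(t)\le Ct^{p-\nu/2}$ for every such $p$.

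*Step 5: conclusion.* Fix an integer $p\ge2\xi+\nu$ and take $\tau=\sqrt t$. Step 4, for $p$ and $2p$, and (B.5) give
$$\|\rho^2g_t\|\le Ct^{p-\nu/4},\qquad\|\eta\rho g_t\|^2\le Ct^{p-1-\nu/2}.$$
By (B.6) and (B.7), $\|\rho\nabla_jg_t\|^2\le Ct^{p-1-\nu/2}$.

The measure $m$ is counting measure in the $\nu$ critical coordinates and is summable in the others. Since $2p>\nu$, we have $\|\rho^{-1}\|^2\le Ct^{\nu/2-p}$. Therefore
$$\|\nabla_jg_t\|_1\le\|\rho^{-1}\|\,\|\rho\nabla_jg_t\|\le Ct^{-1/2}.\qquad\text{QED}$$

Lemma 3 implies both bounds in (2.6) for these networks, uniformly over initial states with $m(x)\ge t^{-\xi}$. For the second bound, note that
$$\varepsilon_\alpha(t)=q^\alpha\sum_km\,(T^\alpha-I)g_t,$$
and apply (A.1).

For the first bound, consider a geometric law with parameter $z<1$. Telescoping gives $E|f-f(0)|\le\frac z{1-z}E|\nabla f|$, and hence $E|f-Ef|\le\frac{2z}{1-z}E|\nabla f|$. Apply this one coordinate at a time to the density of $k_{NS}(t)$ with respect to $\pi$. That density is a constant multiple of the sum of $g_t$ over the critical coordinates. The result is
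$$\Delta(t)\le C\sum_{j\in NS}\|\nabla_jg_t\|_1.$$

**B.3 Removing the Overloaded Neurons.** Form a *reduced network* by erasing the overloaded neurons from every list and replacing overloaded targets by $0$. It is accessible and satisfies (2.5). Its flow functions are obtained by setting $z_j=1$ for the overloaded $j$. The remaining coordinates of $q$ therefore solve its flow equations, with all net flows equal to zero. If no neuron remains, the theorem follows from (A.11) alone.

Suppose that a cascade is stopped by an overloaded neuron $j$ during $[i,i+1]$. Then either $k_j(i)<v_ji/2$, or the cascades in that interval have total length at least $v_ji/2$. By (A.11) and (2.5), this has probability at most $Ce^{-ci}$. Summing over $i$, the probability that any overloaded neuron stops a cascade after time $t$ is at most $Ce^{-ct}$.

At time $t$, start the reduced network from the remaining coordinates of $k(t)$, and drive it by the same cascades. Outside the event just described, the two processes agree on those coordinates at time $2t$.

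We also need to control this random starting point. Lemma 1 gives $P_t(x,k)\le m(k)/m(x)$. Together with (A.8), this shows that
$$P_x[m(k(t))<\delta]\le C(1+t)^n\delta+e^{-Rt}. \tag{B.8}$$
The overloaded coordinates do not affect the value of $m$.

If no neuron is critical, apply (B.2) to the reduced network. Let $\gamma_0$ be its exponent, and take $\delta=e^{-\gamma_0t}$ in (B.8). All the errors at time $2t$ are then exponentially small.

If some neuron is critical, apply Section B.2 with $\xi=n+1$, and take $\delta=t^{-n-1}$. The starting points excluded by this choice have probability $O(1/t)$. Thus (2.6) holds for $\Delta$, and for all $\alpha$ that vanish on the overloaded neurons.

Finally, by (A.11), there is $c_0>0$ such that every overloaded potential exceeds $c_0t$ at time $t$, except with probability at most $Ce^{-ct}$. This extends the estimates on $\varepsilon_\alpha$ to all $|\alpha|\le c_0t$. For $|\alpha|>c_0t$, the second bound in (2.6) is trivial. Bounded times are absorbed into $C$. This proves part (a) and (2.6).

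**B.4 Optimality.** Let $j$ be critical. Taking expectations in (A.10) and using $B_j(q)=0$, we get
$$E_xk_j(t)-x_j=\int_0^t\sum_\alpha B_{j\alpha}\,\varepsilon_\alpha(u)\,du.$$
Suppose that $\sqrt u\,\varepsilon_\alpha(u)\to0$ for every $\alpha$. Since $\sum_\alpha|B_{j\alpha}||\alpha|<\infty$, the bound (2.6) and dominated convergence imply that $E_xk_j(t)=o(\sqrt t)$.

On the other hand, (2.6) with $\alpha=ie_j$ gives $P_x[k_j(t)\ge i]\ge1/2$ for all integers $1\le i\le\sqrt t/(2C)$. Hence $E_xk_j(t)\ge\frac12\lfloor\sqrt t/(2C)\rfloor$, a contradiction. QED

## Appendix C Proof of Theorem 3

By Lemma 1 we may use the constants (2.7) throughout. The bound (2.9) is then (B.2), whose proof did not use (2.5).

For (2.8), put $Z_j=t(\hat q_j(t)-q_j)$ and $s_j^2=2tq_j/\kappa_j$. By (A.7), Lemma 2 applies to $\varphi=\sum_j\theta_j\varphi_{e_j}$ with $\beta_j=|\theta_j|\sqrt{q_j}$. Since $m(0)=1$, it gives, for every $\theta\in\mathbb R^n$,
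$$E_0\Big[\exp\Big(\sum_j\big(\theta_jZ_j-\tfrac12\theta_j^2s_j^2\big)\Big)\psi(k(t))\Big]\le(5/3)^{n/2}.$$

We now use the classical method of mixtures. Average this inequality over independent centered Gaussian variables $\theta_j$ with variances $s_j^{-2}$. The $j$th exponential factor becomes $2^{-1/2}\exp(Z_j^2/(4s_j^2))$. Therefore
$$E_0\Big[\exp\Big(\sum_j\frac{Z_j^2}{4s_j^2}\Big)\psi(k(t))\Big]\le(10/3)^{n/2}\le2^n.$$

Apply Jensen's inequality twice, and use $E_0k_j(t)\le A_jt$:
$$\sum_j\frac{E_0Z_j^2}{4s_j^2}\le n\log2+\sum_jE_0\log(1+k_j(t))\le\sum_j\log(2+2A_jt).$$
Since $Z_j^2/(4s_j^2)=t\kappa_j(\hat q_j(t)-q_j)^2/(8q_j)$, this is (2.8). QED

## References

Chao, X., and Pinedo, M. 1993. On generalized networks of queues with positive and negative arrivals. *Probab. Eng. Inform. Sci.* **7**, 301–334.

Davies, E. B. 1987. Explicit constants for Gaussian upper bounds on heat kernels. *Amer. J. Math.* **109**, 319–333.

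Gelenbe, E. 1989. Random neural networks with negative and positive signals and product form solution. *Neural Comp.* **1**, 502–510.

Gelenbe, E. 1990. Stability of the random neural network model. *Neural Comp.* **2**, 239–247.

Gelenbe, E. 1993a. G-networks with triggered customer movement. *J. Appl. Probab.* **30**, 742–748.

Gelenbe, E. 1993b. G-networks with signals and batch removal. *Probab. Eng. Inform. Sci.* **7**, 335–342.

Gelenbe, E., and Schassberger, R. 1992. Stability of product form G-networks. *Probab. Eng. Inform. Sci.* **6**, 271–276.

Gelenbe, E., and Timotheou, S. 2008. Random neural networks with synchronized interactions. *Neural Comp.* **20**, 2308–2324.

Goodman, J. B., and Massey, W. A. 1984. The non-ergodic Jackson network. *J. Appl. Probab.* **21**, 860–869.

Lorek, P., and Szekli, R. 2015. Computable bounds on the spectral gap for unreliable Jackson networks. *Adv. Appl. Probab.* **47**, 402–424.

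Mao, Y.-H., and Xia, L.-H. 2015. Spectral gap for open Jackson networks. *Acta Math. Sinica (English Series)* **31**, 1879–1894.

Nash, J. 1958. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* **80**, 931–954.

Popov, S. 2026. Recurrence and transience of open Jackson networks with balanced nodes. arXiv:2609.31183.

Serfozo, R. F., and Yang, B. 1998. Markov network processes with string transitions. *Ann. Appl. Probab.* **8**, 793–821.

Wu, L. 2000. A deviation inequality for non-reversible Markov processes. *Ann. Inst. H. Poincaré Probab. Statist.* **36**, 435–445.
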